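# ARITHMETIC OBSTRUCTIONS TO CHARACTERIZING CONSISTENCY OF THE AUBIN PROPERTY OF SAA SOLUTION MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Zhang and Xia gave conditions, amounting to strong regularity, under which the sample average approximation (SAA) of a parametric stochastic complementarity problem eventually inherits the Aubin property with probability one. We show that their theorem cannot be completed to an algorithmically checkable necessary and sufficient condition. Take any polynomial true problem with rational data that has the Aubin property but is not strongly regular, and append a fixed number of trivial variables. Among $C^k$ piecewise polynomial integrands with this mean, consistency is not even semidecidable. With the recently announced finite-fold Diophantine theorem, it follows that consistency is $\Sigma^0_2$-complete and that the required sample size has no computable bound. We also solve a linear example with two variables and four scenarios that depends on an irrational probability $\theta$. It is consistent exactly when $\sum_j q_j^{-2}\log q_{j+1}<\infty$, where $q_j$ are the continued fraction denominators of $\theta$.

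## 1. Introduction

Consider the parametric stochastic complementarity problem

$$0\le y\ \perp\ \Psi(x,y)\ge 0,\qquad \Psi(x,y)=\mathbb E[F(x,y,\xi)], \tag{1}$$

with parameter $x\in\Re^n$, $n\ge1$, and unknown $y\in\Re^m$. Given an iid sequence $\xi^1,\xi^2,\dots$, its SAA problem is

$$0\le y\ \perp\ \widehat F_N(x,y)\ge0,\qquad \widehat F_N(x,y)=\frac1N\sum_{i=1}^N F(x,y,\xi^i). \tag{2}$$

Write $S(x)$ and $S_N(x)$ for the solution sets of (1) and (2), and fix $\bar y\in S(\bar x)$.

Li, Zhang and Xia [8] asked whether the Aubin property of $S$ around $(\bar x,\bar y)$ passes to $S_N$ for all large $N$ with probability one (w.p.1). Building on [17], [18], they proved that it does under a constraint qualification and a coderivative condition. By [2], these two conditions together are equivalent to strong regularity, which is also the setting of [6]. The deterministic theory has since gone further: the criteria of Gfrerer and Outrata [4] verify the Aubin property for problems that are not strongly regular. On the stochastic side, Tian and Royset [16] proved strong laws in the Lipschitz norm for semialgebraic and more general definable integrands. One might therefore expect a complete criterion for consistency, at least for smooth semialgebraic data.

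The purpose of this paper is to prove two limits on any such criterion.

The first, Theorem 9, is a dichotomy for polynomial true problems with rational data and the Aubin property. If the problem is strongly regular, every smooth piecewise polynomial integrand is consistent. If it is not, then, after trivial variables are appended, every Diophantine equation yields an integrand that is consistent exactly when the equation has finitely many solutions. The true problem depends only on the number of unknowns, so the resulting undecidability comes entirely from sampling. The main idea is that finitely many smooth sample averages can recover $N$ exactly and generate integer vectors on which an equation is tested.

The second, Theorem 12, concerns a linear problem driven by two coin tosses. Consistency there is equivalent to a continued fraction condition, which rules out every semialgebraic or o-minimal criterion.

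Interpreting arithmetic in a random structure is an idea from the logic of random graphs [14], and undecidability of stochastic stability is known for constrained random walks [3]. Lattice point counting is used in [5] to bound the probability that a random sum lies on a variety. To our knowledge, neither limit above was known for SAA.

Section 2 contains the definitions and the Diophantine results that we quote. Section 3 contains the theorems and examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbb B$ for the closed unit ball, $\mathcal J$ for Jacobians, and $u_+=\max\{u,0\}$. The symbols $e_i$, $\mathbf 1$ and $\mathbf 1_J$ denote a unit vector, the vector of ones and the indicator vector of $J$.

**Definition 1.** A mapping $S$ has the *Aubin property* around $(\bar x,\bar y)\in\operatorname{gph}S$ if there are $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $U'$ of $\bar y$ such that
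$$S(x')\cap U'\subset S(x)+\kappa\|x-x'\|\mathbb B\quad\text{for all }x,x'\in U.$$

This property depends only on the graph near $(\bar x,\bar y)$, and it persists at nearby points of the graph.

**Definition 2.** With $\inf\emptyset=\infty$, let
$$d_N=\inf\{\|y-\bar y\|:\ y\in S_N(\bar x),\ S_N\text{ lacks the Aubin property around }(\bar x,y)\}.$$
The integrand $F$ is *consistent* if $\liminf_N d_N>0$ w.p.1.

Consistency gives the conclusion of [8, Theorem 8]: whenever $\bar y_N\in S_N(\bar x)$ and $\bar y_N\to\bar y$, the mapping $S_N$ eventually has the Aubin property around $(\bar x,\bar y_N)$. In every inconsistent instance below, we exhibit a sequence $\bar y_N\to\bar y$ for which this conclusion fails w.p.1.

To state the hypotheses of [8], let $L=\{i:\bar y_i>0\}$ and $I_+=\{i:\Psi_i(\bar x,\bar y)>0\}$, and let $I_0$ consist of the remaining indices. Let $V$ be the cone of vectors $v$ such that, with $u=\mathcal J_y\Psi(\bar x,\bar y)^Tv$,

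$$u_L=0,\qquad v_{I_+}=0,\qquad u_iv_i=0\ \text{ or }\ u_i<0<v_i\quad(i\in I_0). \tag{3}$$

Condition (3) says that $(u,v)$ is a limiting normal to $\operatorname{gph}N_{\Re^m_+}$ at $(\bar y,-\Psi(\bar x,\bar y))$; see [8, Lemma 5]. Conditions (6) and (11) of [8] are, respectively:

- **(CQ)** If $v\in V$ and $\mathcal J_x\Psi(\bar x,\bar y)^Tv=0$, then $v=0$.
- **(AU)** If $v\in V$, then $\mathcal J_x\Psi(\bar x,\bar y)^Tv=0$.

Their conjunction is the following condition, which characterizes strong regularity [2]:

- **(SR)** $V=\{0\}$.

**Definition 3.** For $k\ge1$, the class $\mathcal P_k$ consists of the functions obtained from variables and rational constants by finitely many additions, multiplications and applications of $u\mapsto u_+^{k+1}$. A mapping belongs to $\mathcal P_k$ if its components do.

These functions are $C^k$ and piecewise polynomial. An algorithm receives them as finite expressions.

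The Davis–Putnam–Robinson–Matiyasevich theorem [9] states that every recursively enumerable set $W\subset\mathbb N^l$ has the form
$$W=\{c:\ G(c,u)=0\text{ for some }u\in\mathbb N^{l'}\}$$
with an integer polynomial $G$. The *finite-fold theorem*, proved in the recent preprints [10], [11], states that $G$ can be chosen so that each $c$ has only finitely many such $u$. Let $W_0,W_1,\dots$ be the standard enumeration of the recursively enumerable subsets of $\mathbb N$.

**Proposition 4.** *There are $r_0$ and $P',P''\in\mathbb Z[i,z_1,\dots,z_{r_0}]$ such that, for all $i\in\mathbb N$:*

(a) *$P'(i,\cdot)$ has finitely many integer zeros if and only if $i\notin W_i$.*

(b) *$P''(i,\cdot)$ has finitely many integer zeros if and only if $W_i$ is finite.*

*Proof.* For (a), represent $\{i:i\in W_i\}$ by [9] and add an unused unknown. For (b), take a finite-fold representation of $\{(i,c):c\in W_i\}$ and regard $c$ as an unknown. In both cases, replace each unknown by a sum of four squares, which is a finite-to-one substitution onto $\mathbb N$. To equalize the numbers of unknowns, square the polynomial and add squares of new unknowns. $\square$

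The finite-fold theorem is used only for part (b), and part (b) is used only in Corollary 10(b),(c).

## 3. Main Results

Up to Remark 11, we fix $k\ge1$ and work under the following assumptions.

**Assumption 1** The mapping $\Psi$ is polynomial with rational coefficients, the point $(\bar x,\bar y)$ is rational, and $S$ has the Aubin property around $(\bar x,\bar y)$.

**Assumption 2** The integrand belongs to $\mathcal P_k$, and the samples are iid and uniform on a cube $[-1,1]^l$.

For $s\ge0$, put
$$\Psi^{[s]}(x,y,w)=(\Psi(x,y),\,w-\mathbf 1),\qquad w\in\Re^s.$$
The corresponding complementarity problem has solution mapping $S(x)\times\{\mathbf 1\}$ and reference solution $(\bar y,\mathbf 1)$. Passing from $\Psi$ to $\Psi^{[s]}$ affects none of Assumption 1, (CQ), (AU) and (SR).

We begin with four lemmas. The first is essentially the theorem of [8].

**Lemma 5.** *Suppose that (CQ), respectively (SR), holds. Then w.p.1 the same condition holds for (2), for all large $N$, at all points of $S_N(\bar x)$ in a neighborhood of $\bar y$ independent of $N$. In particular, (SR) implies consistency.*

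*Proof.* W.p.1, $\widehat F_N\to\Psi$ and $\mathcal J\widehat F_N\to\mathcal J\Psi$ uniformly on bounded sets [13]. Suppose that, along a subsequence, the condition fails at solutions $y_N\to\bar y$, as witnessed by unit vectors $v_N$. The limiting normal cone mapping has closed graph [12], so any cluster point of $v_N$ violates the condition for (1). This is a contradiction. Finally, (SR) implies the Aubin property by [8, Lemma 6] and the Mordukhovich criterion [12, Theorem 9.40]. $\square$

**Lemma 6.** *Suppose that (SR) fails. There are a polynomial mapping $\Phi$ with rational coefficients and an index set $J_1$ with the following property. Let $S^\tau$ be the solution mapping for*
$$\Psi_\tau(x,y)=\Psi(x,y)+\tau\Phi(\tau,x,y).$$
*Then $y_\tau=\bar y+\tau\mathbf 1_{J_1}\in S^\tau(\bar x)$ for all $\tau\ge0$, and $S^\tau$ lacks the Aubin property around $(\bar x,y_\tau)$ for all small $\tau>0$.*

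*Proof.* Take $v\in V$ with $v_{i_0}\ne0$ for some $i_0$, and let $u$ be as in (3). Put
$$J_1=L\cup\{i\in I_0:u_i=0\},\qquad J_2=I_+\cup\{i\in I_0:u_i\ne0,\ v_i=0\},$$
and let $J_3$ consist of the remaining indices. Then $u=0$ on $J_1$, $v=0$ on $J_2$, and $u_i<0<v_i$ on $J_3$. Define
$$\Psi_\tau(x,y)=\Psi(x,y-\tau\mathbf 1_{J_1})+\tau\mathbf 1_{J_2}+\tau(x_1-\bar x_1)e_{i_0},$$
which has the required form. For $\tau>0$, the vectors $y_\tau$ and $\Psi_\tau(\bar x,y_\tau)$ are nonnegative, with supports $J_1$ and $J_2$. Hence $y_\tau\in S^\tau(\bar x)$ and $v^T\Psi_\tau(\bar x,y_\tau)=0$.

At every point $(x,y)\in\operatorname{gph}S^\tau$ near $(\bar x,y_\tau)$, the vector $\Psi_\tau(x,y)$ vanishes on $J_1$ and $y$ vanishes on $J_2$. Thus $v^T\Psi_\tau(x,y)\ge0$ and $u^T(y-y_\tau)\le0$. Taylor's formula gives

$$0\le v^T\Psi_\tau(x,y)-u^T(y-y_\tau)=c_\tau^T(x-\bar x)+o(\|x-\bar x\|+\|y-y_\tau\|), \tag{4}$$

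where $c_\tau=\mathcal J_x\Psi(\bar x,\bar y)^Tv+\tau v_{i_0}e_1$ is nonzero for all small $\tau>0$. The Aubin property would provide, for $x=\bar x-\varepsilon c_\tau$, a solution with $\|y-y_\tau\|=O(\varepsilon)$. This contradicts (4) as $\varepsilon\downarrow0$. $\square$

Next we describe a random search for the zeros of $P\in\mathbb Z[z_1,\dots,z_r]$. Put $D=r+3$, and let $\xi=(\alpha,\beta,\gamma_1,\dots,\gamma_r)$ be uniform on $[-1,1]^{r+2}$. Let $\chi(\gamma)$ equal $1$ for $\gamma>\frac12$, $-1$ for $\gamma<-\frac12$, and $0$ otherwise. Set $a_N=N^{-1}\sum_{i\le N}\alpha^i$. When $a_N>0$, define
$$A_N=\{i\le N:0<\beta^i-a_N\le a_N^2\},\qquad B_N=\{i\le N:0<\beta^i-a_N<a_N^{2-2/D}\},$$
$$z_N=\sum_{i\in B_N}\big(\chi(\gamma^i_1),\dots,\chi(\gamma^i_r)\big)\in\mathbb Z^r.$$
Call $N$ *accepted* if

$$a_N>0,\qquad |A_N|=1,\qquad P(z_N)=0,\qquad N<3\|z_N\|^{2D}. \tag{5}$$

**Lemma 7.** *If $P$ has finitely many integer zeros, only finitely many $N$ are accepted. Otherwise, infinitely many $N$ are accepted w.p.1.*

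*Proof.* The first assertion follows from the last two conditions in (5). For the second, take a zero $z$ with $\rho=\|z\|$ large, and put
$$M=\rho^{2D}\in\mathbb N,\qquad \ell=\rho^{2-2D},\qquad \nu=\lfloor\rho^{D-2}/6\rfloor.$$
The positive constants $c_0,c_1,c_2$ below do not depend on $z$.

By the central limit theorem, the event
$$E=\{a_M\le\rho^{-D},\ a_{2M}\ge2\rho^{-D}\}$$
has probability at least $c_0$. Condition on a sequence $(\alpha^i)$ in $E$. For $0\le j<\nu$, let $b_j=\rho^{-D}+6j\ell$, and let $N_j$ be the first $N\in[M,2M]$ with $a_N\ge b_j$. Since $|a_{N+1}-a_N|\le2/M\le2\ell$ for $N\ge M$, we have
$$b_j\le a_{N_j}\le b_j+2\ell\le2\rho^{-D},\qquad \ell\le a_{N_j}^{2-2/D}\le4\ell.$$
The interval defining $B_{N_j}$ therefore lies in $(b_j,b_j+6\ell)$. In particular, the sets $B_{N_j}$ are pairwise disjoint.

Conditionally, $|A_{N_j}|$ and $|B_{N_j}|$ are binomial, with means in $[\frac12,4]$ and $[\frac12\rho^2,4\rho^2]$, respectively. Call $j$ *good* if
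$$|A_{N_j}|=1\qquad\text{and}\qquad \rho^2/4\le|B_{N_j}|\le8\rho^2.$$
The first event has probability bounded away from zero. The second has probability $1-O(\rho^{-2})$ by Chebyshev's inequality. So each $j$ is good with probability at least $c_1$. The fraction of good indices lies in $[0,1]$ and has mean at least $c_1$, so it is at least $c_1/2$ with probability at least $c_1/2$.

Now condition also on a sequence $(\beta^i)$ for which this happens. By disjointness, the vectors $z_{N_j}$ are independent. The coordinates of $z_{N_j}$ are independent, each with law $\mathrm{Bin}(2|B_{N_j}|,\frac12)-|B_{N_j}|$. For good $j$ we have $\|z\|\le2|B_{N_j}|^{1/2}$, so the local de Moivre–Laplace theorem gives
$$\mathbb P(z_{N_j}=z)\ge c_2\rho^{-r}.$$
Since $\nu=\lfloor\rho^{r+1}/6\rfloor$, the probability that no good $j$ has $z_{N_j}=z$ is at most $\exp(-c_1c_2\nu\rho^{-r}/2)\le\frac12$. If $j$ is good and $z_{N_j}=z$, then $N_j$ is accepted, because $N_j\le2M<3\rho^{2D}$.

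Thus, for arbitrarily large $M$, some $N\ge M$ is accepted with probability at least $c_0c_1/4$. Hence infinitely many $N$ are accepted with positive probability. Acceptance of $N$ is symmetric in $\xi^1,\dots,\xi^N$, so the Hewitt–Savage zero–one law makes this probability one. $\square$

The next lemma detects acceptance using smooth noise of mean zero.

**Lemma 8.** *Let $s=r+4$. From $P$ one can compute a mapping $\varphi(a,\xi)\in\Re^s$ and a function $\pi:\Re^s\to[0,\infty)$, both in $\mathcal P_k$, such that:*

(a) *$\varphi_1(a,\xi)=\alpha$, and $\mathbb E[\varphi(a,\xi)]=0$ for every $a\in\Re$.*

(b) *The vectors $t^N=N^{-1}\sum_{i\le N}\varphi(a_N,\xi^i)$ tend to $0$ w.p.1.*

(c) *W.p.1, for all large $N$, $\pi(t^N)>0$ if and only if $N$ is accepted.*

*Proof.* Put $\delta=a^{12D}$, $h=\delta^{k+1}$ and
$$H(u)=\frac1{(k+1)!}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}(u-i\delta)_+^{k+1}.$$
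Then $H(u)=0$ for $u\le0$. For $u\ge(k+1)\delta$, the sum is a finite difference of order $k+1$ of $u^{k+1}$, so $H(u)=h$. For $l=0,1,2$ and $j=1,\dots,r$, define
$$g_l=h^2\beta^l\,[H(\beta-a)-H(\beta-a-a^2)],$$
$$f_j=H(\beta-a)\,H\big(a^{2D-2}-(\beta-a)^D\big)\,\big[H(\gamma_j-\tfrac12)-H(-\gamma_j-\tfrac12)\big],$$
where $\beta^l$ is the $l$-th power of $\beta$.

The function $\beta^l(\beta-c)_+^{k+1}$ has an antiderivative in $\beta$ equal to $(\beta-c)_+^{k+1}$ times a rational polynomial in $(\beta,c)$. Hence $\mu_l(a)=\mathbb E[g_l]$ belongs to $\mathcal P_k$ and can be computed. Also $\mathbb E[f_j]=0$, because $f_j$ is odd in $\gamma_j$. So
$$\varphi=(\alpha,\ g_0-\mu_0,\ g_1-\mu_1,\ g_2-\mu_2,\ f_1,\dots,f_r)$$
satisfies (a). All components except the first are continuous and vanish at $a=0$. Since $a_N\to0$ w.p.1, (b) follows.

For $t\in\Re^s$, write $a=t_1$, $T_l=t_{l+2}+\mu_l(t_1)$ and $Z=(t_5,\dots,t_s)$. Let $\sigma\ge1$ bound the degree of $P$, and set
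$$G_1=a,\qquad G_2=\delta^2T_0^2-T_0T_2+T_1^2,$$
$$G_3=T_0^{2\sigma}-\big(T_0^\sigma P(Z/T_0)\big)^2,\qquad G_4=3\|Z\|^{2D}-h^3T_0^{2D-1}.$$
These are polynomials in $a,T_0,T_1,T_2,Z$. Define $\pi=\prod_{i=1}^4(G_i)_+^{k+1}$.

To prove (c), note first that if $a_N\le0$, then $\pi(t^N)=0$ and $N$ is not accepted. By Hoeffding's inequality, w.p.1 we have $|a_N|\le N^{-1/3}$ for large $N$. It remains to consider $0<a=a_N\le N^{-1/3}$, in which case $\delta\le N^{-4D}$.

Call such an $N$ *clean* if, for each of the first $N$ samples,

- none of $\beta-a$, $\beta-a-a^2$, $\pm\gamma_j-\frac12$ lies in $(0,(k+1)\delta)$;
- if $\beta>a$, then $a^{2D-2}-(\beta-a)^D$ does not lie in this interval either;
- its $\beta$-coordinate is at distance at least $2\delta$ from those of the other $N-1$ samples.

The second requirement excludes an interval of values of $\beta$ of length at most $((k+1)\delta)^{1/D}$. The coordinates $\beta$ and $\gamma_j$ are independent of $a_N$. So, given $a_N$, the probability that $N$ is not clean is $O(N\delta^{1/D}+N^2\delta)=O(N^{-2})$. By the Borel–Cantelli lemma, it suffices to treat clean $N$.

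For clean $N$, at $t=t^N$,
$$T_l=\frac{h^3}{N}\sum_{i\in A_N}(\beta^i)^l,\qquad Z=\frac{h^3}{N}z_N,$$
and therefore
$$G_2=\frac{h^6}{N^2}\Big(\delta^2|A_N|^2-\sum_{i<i'\in A_N}(\beta^i-\beta^{i'})^2\Big).$$
This is zero if $|A_N|=0$ and positive if $|A_N|=1$. If $|A_N|\ge2$, it is nonpositive, since the sum has at least $|A_N|^2/4$ terms, each at least $4\delta^2$. Finally, when $|A_N|=1$ we have $T_0=h^3/N$, and so
$$G_3=T_0^{2\sigma}\big(1-P(z_N)^2\big),\qquad G_4=T_0^{2D}\big(3\|z_N\|^{2D}-N\big).$$
Since $P(z_N)$ is an integer, all four $G_i$ are positive exactly when (5) holds. $\square$

We can now prove the dichotomy.

**Theorem 9.** *Let Assumption 1 hold.*

(a) *If (SR) holds, then for every $s$, every integrand that satisfies Assumption 2 and has mean $\Psi^{[s]}$ is consistent.*

(b) *If (SR) fails, then from any $P\in\mathbb Z[z_1,\dots,z_r]$ one can compute an integrand $F_P$ that satisfies Assumption 2, has mean $\Psi^{[r+4]}$, and is consistent if and only if $P$ has finitely many integer zeros.*

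*In (b), w.p.1 there are SAA solutions $\bar y_N\to(\bar y,\mathbf 1)$ at the parameter $\bar x$. If $P$ has infinitely many zeros, they can be chosen so that the Aubin property fails around $(\bar x,\bar y_N)$ for infinitely many $N$.*

*Proof.* Part (a) is Lemma 5. We prove (b) in two steps.

Step 1. Take $\Phi$ from Lemma 6 and $\varphi,\pi$ from Lemma 8. With $t=w-\mathbf 1$, define
$$F_P(x,y,w,\xi)=\begin{pmatrix}\Psi(x,y)+\alpha\,t_1\pi(t)\,\Phi\big(t_1^2\pi(t),x,y\big)\\[2pt] t-\varphi(t_1,\xi)\end{pmatrix}.$$
This mapping belongs to $\mathcal P_k$. Its mean is $\Psi^{[r+4]}$, because $\mathbb E[\alpha]=0$ and $\mathbb E[\varphi]=0$.

At an SAA solution with $w>0$, the second block of the sample average vanishes. Its first row gives $t_1=a_N$, and the other rows then give $t=t^N$. At $t=t^N$, the first block equals $\Psi_{\tau_N}(x,y)$, where $\tau_N=a_N^2\pi(t^N)\ge0$. By Lemma 8(b), w.p.1 we have $\tau_N\to0$ and, for large $N$ and all $x$,

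$$S_N(x)\cap\{w>0\}=S^{\tau_N}(x)\times\{\mathbf 1+t^N\}. \tag{6}$$

In particular, $\bar y_N=(y_{\tau_N},\mathbf 1+t^N)$ belongs to $S_N(\bar x)$ and tends to $(\bar y,\mathbf 1)$.

Step 2. Suppose that $P$ has finitely many zeros. By Lemmas 7 and 8(c), w.p.1 we have $\tau_N=0$ for large $N$. The mapping $S^0=S$ has the Aubin property at all points of its graph in a fixed neighborhood of $(\bar x,\bar y)$, so (6) gives consistency.

Suppose that $P$ has infinitely many zeros. Then w.p.1 we have $\tau_N>0$ infinitely often. For all large such $N$, Lemma 6 and (6) show that the Aubin property fails around $(\bar x,\bar y_N)$. Hence $\liminf_N d_N=0$ w.p.1. $\square$

To measure how large the sample must be, let $N^*(F)$ be the least $j\ge1$, if there is one, such that

$$\mathbb P\big(d_N\ge1/j\ \text{ for all }N\ge j\big)\ge\tfrac12. \tag{7}$$

Recall that a $\Sigma^0_2$ property is one of the form "there is $j$ such that for all $j'$ a decidable relation holds".

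**Corollary 10.** *Let Assumption 1 hold, let (SR) fail, and put $s=r_0+4$. Among the integrands that satisfy Assumption 2 and have mean $\Psi^{[s]}$:*

(a) *No algorithm halts exactly on the consistent ones.*

(b) *Consistency is $\Sigma^0_2$-complete. That is, it is a $\Sigma_2^0$ property of the expression $F$, and every $\Sigma^0_2$ set reduces to it by a computable map into these integrands.*

(c) *$N^*(F)$ is finite for consistent $F$, but it is not bounded on them by any total computable function of $F$, even one that uses an oracle for the halting problem.*

*Proof.* The set $\{i:i\notin W_i\}$ is not recursively enumerable, and $\{i:W_i\text{ is finite}\}$ is $\Sigma^0_2$-complete [15]. Theorem 9 and Proposition 4 therefore give (a) and the hardness in (b).

The events in (7) increase with $j$ to $\{\liminf_N d_N>0\}$, which has probability zero or one by the Hewitt–Savage law. So $F$ is consistent if and only if (7) holds for some $j$.

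Inequality (7) fails if and only if, for some $j'\ge j$, the set
$$\{(\xi^1,\dots,\xi^{j'}):\ d_N<1/j\text{ for some }j\le N\le j'\}$$
has probability greater than $\frac12$. By Definition 1, this set is described by a first-order formula over the real field, computable from $F,j,j'$. It is thus semialgebraic, and its boundary has measure zero. Its probability exceeds $\frac12$ exactly when it contains a finite union of dyadic cubes of probability greater than $\frac12$. Each such inclusion is decidable by Tarski's theorem. Hence the failure of (7) is semidecidable, which completes (b).

It follows that a halting oracle decides (7) for each $j$. With a bound as in (c), the oracle would decide consistency, contrary to (b). $\square$

**Remark 11.** By Corollary 10(a), every effectively enumerable list of checkable sufficient conditions misses some consistent integrand. The construction uses appended variables and nonlinear integrands. We do not claim undecidability in the original dimension $m$, or for affine integrands with finitely many scenarios.

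We finish with two examples. The first satisfies (CQ) but not (AU), and the second satisfies (AU) but not (CQ).

**Example 1.** Let $\Psi(x,y)=(y_1+2y_2-x,\ 2y_1+y_2-x)$ and $(\bar x,\bar y)=(0,0)$. Then
$$S(x)=\{(x_+,0),\ (0,x_+),\ (x_+/3,x_+/3)\},$$
so $S$ has the Aubin property. By (3), $V$ is the union of the rays through $(1,-2)$ and $(-2,1)$. Since $\mathcal J_x\Psi^Tv=-(v_1+v_2)$, condition (CQ) holds and (SR) fails. Corollary 10 thus applies to one fixed *linear* true problem. By Lemma 5, the constraint qualification that [8] imposes on the SAA problems also holds for large $N$.

**Example 2.** Let $\theta\in(0,1)$ be irrational and $b=(\theta,1-\theta)^T$. Let $\xi=(\xi_1,\xi_2)$ have independent coordinates in $\{1,2\}$, each with law $b$. Put

$$F(x,y,\xi)=(y_{\xi_2}-1)e_{\xi_1}-xb,\qquad (\bar x,\bar y)=(0,\mathbf 1)\in\Re\times\Re^2. \tag{8}$$

The mean $\Psi(x,y)=b\,(b^T(y-\mathbf 1)-x)$ is monotone in $y$. Near $\bar y$, the set $S(x)$ is the line $b^T(y-\mathbf 1)=x$, so $S$ has the Aubin property. Here $V=b^\perp$, so (AU) holds and (CQ) fails.

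Let $p_j/q_j$ be the convergents of $\theta$. We use the following standard facts [7]. The $q_j$ grow at least geometrically, and
$$\frac1{2q_{j+1}}<|q_j\theta-p_j|<\frac1{q_{j+1}}.$$
Moreover, every fraction $p/q$ with $|q\theta-p|<1/(2q)$ equals a convergent.

**Theorem 12.** *For irrational $\theta\in(0,1)$, the integrand (8) is consistent if and only if*

$$\sum_j\frac{\log q_{j+1}}{q_j^2}<\infty. \tag{9}$$

*If the series diverges, then w.p.1 $S_N$ lacks the Aubin property around $(0,\mathbf 1)\in\operatorname{gph}S_N$ for infinitely many $N$.*

Condition (9) resembles Brjuno's condition [1], which has $q_j$ in place of $q_j^2$.

*Proof.* There are four steps. The positive constants $K,\kappa$ depend only on $\theta$ and may change from line to line.

Step 1. We reduce the claim to a determinant. Let $C_N=\sum_{i\le N}e_{\xi^i_1}e_{\xi^i_2}^T$ be the table of scenario counts. The positive points of $S_N(x)$ are the positive solutions of
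$$C_N(y-\mathbf 1)=Nxb.$$
In particular, $\mathbf 1\in S_N(0)$. If $\det C_N\ne0$, the solution is affine in $x$, and $d_N\ge1$. If $\det C_N=0$, the range of $C_N$ is spanned by an integer vector and does not contain $b$. Then $S_N(x)$ has no positive point for $x\ne0$, and the Aubin property fails around $(0,\mathbf 1)$. So we must decide whether $\det C_N=0$ infinitely often.

Step 2. We record some local estimates. For integer matrices $C$ whose entries sum to $N$,

$$\mathbb P(C_N=C)\le KN^{-3/2}\exp\big(-\kappa\|C-Nbb^T\|^2/N\big), \tag{10}$$

$$\mathbb P(C_N=C)\ge\kappa N^{-3/2}\quad\text{if }\|C-Nbb^T\|\le8\sqrt N\text{ and }N\ge K. \tag{11}$$

Indeed, for $C\ge0$, the relative entropy $I$ of $C/N$ with respect to $bb^T$ is comparable to $\|C/N-bb^T\|^2$. If $C\ge\frac12Nbb^T$ entrywise, Stirling's formula shows that the probability is comparable to $N^{-3/2}e^{-NI}$. Otherwise $I\ge\kappa$, and the general bound $e^{-NI}$ gives (10).

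For integers $q\ge1$ and $0\le p\le q$, consider the additive group of singular matrices
$$\Lambda_{p,q}=\{(p,q-p)^T(g,g'):\ g,g'\in\mathbb Z\}.$$
If $C\in\Lambda_{p,q}$ has entry sum $N=qr$, then $g+g'=r$. The first row sum and first column sum of $C-Nbb^T$ are $r(p-q\theta)$ and $q(g-r\theta)$. Hence
$$\frac{\|C-Nbb^T\|^2}{N}\ge\frac14\Big(\frac rq(p-q\theta)^2+\frac qr(g-r\theta)^2\Big).$$
Summing (10) over $g$ gives

$$\mathbb P(C_{qr}\in\Lambda_{p,q})\le K\Big(\frac1{(qr)^{3/2}}+\frac1{q^2r}\Big)\exp\Big(-\kappa\frac rq(p-q\theta)^2\Big). \tag{12}$$

Step 3. Suppose that (9) holds. Every singular table with entry sum $N$ has the form $(p,q-p)^T(g,r-g)$, where both vectors have nonnegative integer entries and $qr=N$. Since $C_N$ and $C_N^T$ have the same law, we may restrict to $q\le r$ at the cost of a factor two. Put $\varepsilon_q=\operatorname{dist}(q\theta,\mathbb Z)$. Summing (12) over $p$, we obtain
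$$\sum_N\mathbb P(\det C_N=0)\le K\sum_q\frac1{q^2}\sum_{r\ge q}\frac{e^{-\kappa r\varepsilon_q^2/q}}{r}\le K\sum_q\frac{\log(1/\varepsilon_q)}{q^2}.$$
The last inequality follows by splitting the inner sum at $r=q/\varepsilon_q^2$.

The terms with $\varepsilon_q\ge1/(2q)$ have a finite sum. For every other $q$, there are $j$ and an integer $l\ge1$ with $q=lq_j$ and $\varepsilon_q=l|q_j\theta-p_j|>1/(2q_{j+1})$. These terms contribute at most $K\sum_jq_j^{-2}\log(2q_{j+1})<\infty$. The Borel–Cantelli lemma gives consistency.

Step 4. Suppose that the series diverges, and denote its terms by $\lambda_j$. The indices with $q_{j+1}<q_j^3$ contribute a finite sum. Fix a large $j$ with $q_{j+1}\ge q_j^3$, and write $p=p_j$, $q=q_j$, $Q=q_{j+1}$. Let $\mathcal F_N$ be generated by the first $N$ samples, and put
$$X_j=\#\{r:\ q\le r\le Q/q,\ \ C_{qr}\in\Lambda_{p,q}\}.$$

Fix $r$ in this range and let $N=qr$. At least $\sqrt{r/q}$ integers $g$ satisfy $|g-r\theta|\le\sqrt{r/q}$, and they all lie in $[0,r]$ because $q$ is large. For each of them, the matrix $C=(p,q-p)^T(g,r-g)$ satisfies
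$$\|C-Nbb^T\|\le\sqrt2\,r/Q+\sqrt{2N}\le3\sqrt N.$$
Also $\|C_q-qbb^T\|\le2q\le2\sqrt N$. So $C-C_q$ is within $5\sqrt N\le8\sqrt{N-q}$ of $(N-q)bb^T$. Applying (11) to $C_N-C_q$ and summing over $g$ gives
$$\mathbb P(C_{qr}\in\Lambda_{p,q}\mid\mathcal F_q)\ge\frac{\kappa}{q^2r}.$$
Since $\log(Q/q^2)\ge\frac13\log Q$, summing over $r$ yields $\mathbb E[X_j\mid\mathcal F_q]\ge\kappa\lambda_j$.

Because $\Lambda_{p,q}$ is a group, the increment between any two visits lies in $\Lambda_{p,q}$. The strong Markov property at the first visit counted by $X_j$, together with (12), gives
$$\mathbb E[X_j\mid\mathcal F_q]\le\mathbb P(X_j>0\mid\mathcal F_q)\Big(1+\sum_{1\le r\le Q}\mathbb P(C_{qr}\in\Lambda_{p,q})\Big)\le K(1+\lambda_j)\,\mathbb P(X_j>0\mid\mathcal F_q).$$
Therefore $\mathbb P(X_j>0\mid\mathcal F_{q_j})\ge\kappa\min\{1,\lambda_j\}$, and these lower bounds have an infinite sum over the indices considered. The event $\{X_j>0\}$ belongs to $\mathcal F_{q_{j+1}}$. By Lévy's conditional Borel–Cantelli lemma, it occurs for infinitely many $j$ w.p.1. Hence $\det C_N=0$ infinitely often w.p.1. $\square$

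**Corollary 13.** *Consider a condition on the problems (8) whose set of admissible $\theta\in(0,1)$ is semialgebraic, or definable in an o-minimal structure. If it is sufficient for consistency at irrational $\theta$, it holds for only finitely many $\theta$. If it is necessary, it fails for only finitely many $\theta$. In particular, it cannot be both.*

*Proof.* Any finite continued fraction can be extended with bounded partial quotients, in which case (9) holds. It can also be extended so that $q_{j+1}\ge\exp(q_j^2)$ from some point on, in which case (9) fails. So every interval contains both consistent and inconsistent irrational values. A definable subset of $(0,1)$, like its complement, is a finite union of points and intervals. The claims follow. $\square$

By the Tarski–Seidenberg theorem, this covers every first-order condition over the real field that involves finitely many moments and derivatives of $F$ and the graphical derivatives or coderivatives, directional or not, of the true problem.
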